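# Subsampling is an optimal use of limited memory for the marginal model with large longitudinal data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Optimal subsampling methods for longitudinal data are optimal within one family of weighted estimators. We compare subsampling with every algorithm that uses comparable memory. In the linear marginal model with $m$ subjects, $n$ visits and time-varying covariates, consider any estimator that reads the data $k$ times and keeps $B$ bits between subjects. We prove that it is dominated, up to a factor $1+\varepsilon$ and at every well-conditioned covariance matrix, by a one-pass generalized estimating equation whose working matrix is learned from a uniform subsample of $O(1+kB/n)$ subjects. It follows that the memory needed for efficiency under an arbitrary correlation structure is governed by the metric entropy of that structure. For unstructured correlation, $kB$ of order $n^2$ is necessary and sufficient. Below that order, no algorithm improves on working independence at a typical covariance matrix, however many subjects it reads.

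## 1 Introduction

Large data sets force a choice between statistical accuracy and computing resources, and subsampling is a common way to make it. Wang et al. (2018) derived sampling probabilities that minimize the asymptotic variance of a weighted logistic regression estimator. Ai et al. (2021) treated generalized linear models, and Wang et al. (2023) treated linear longitudinal models.

For longitudinal data, the generalized estimating equations (GEE) of Liang and Zeger (1986) are consistent under any working correlation and efficient under the true one. Han and Fu (2023) combined GEE with optimal subsampling, using a pilot subsample to start the procedure. Their asymptotic theory asks for a subsample much larger than $n^2$, which they relate to the $O(n^2)$ correlation parameters. Later work allows a growing number of covariates (arXiv:2508.20803) and quantile regression (Li et al., 2026). Luo et al. (2023) instead updated summary statistics along a stream of clusters. Each of these papers studies a particular procedure.

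Limits on all memory-bounded procedures are known in other problems; see the survey of Berg et al. (2024). Steinhardt and Duchi (2015) considered sparse regression. Dagan et al. (2019), Sharan et al. (2019) and OpenAI (2026) obtained bounds involving memory quadratic in the number of covariates. Dagan and Shamir (2018) studied the detection of a correlated pair. Quan and Lin (2022) and Wu et al. (2026) studied one-pass nonparametric regression and mean estimation. In these problems the object to be learned is itself large or hard to locate.

The marginal model is different. Its regression parameter has fixed dimension, and working independence estimates it at the optimal rate with $O(\log(mn))$ bits. Only the efficiency is at stake, and an algorithm is under no obligation to estimate the correlation at all. It could sketch cross-products, select subjects by their responses, or postpone the weighting to a later pass. To our knowledge, it has not been determined whether such devices can avoid the cost of the correlation parameters.

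We show that they cannot. Up to a constant factor in memory, anything achievable is achieved by storing a uniform subsample, choosing a working matrix from it, and solving the GEE in one pass. The comparison holds at each covariance matrix, so it applies to all correlation structures at once.

Section 2 describes the model and the class of algorithms. Section 3 gives the main theorems. Section 4 determines the cost of a given correlation structure, and Section 5 concludes. All proofs are in the supplemental material that follows Section 5.

## 2 The marginal model

Let $(y_{ij},x_{ij})$, with $x_{ij}\in\mathbb R^p$, be visit $j\le n$ of subject $i\le m$. Stacking the visits of each subject, we consider
$$
Y_i=X_i\beta+e_i,\qquad \|\beta\|\le1 .
$$
Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. A random vector $u$ is $K$-sub-Gaussian if $\mathrm E\exp(a^Tu)\le\exp(K^2\|a\|^2/2)$ for all $a$. Fix $K,\kappa\ge1$. We impose the following conditions.

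(i) The $x_{ij}$ are independent, identically distributed and $K$-sub-Gaussian, with mean zero and covariance $I_p$.

(ii) $e_i=Fz_i$, where $F$ is an $n\times n$ matrix with $FF^T=\Sigma$. The $z_i$ are independent and identically distributed, and are independent of the covariates. Their coordinates are independent and $K$-sub-Gaussian, with mean zero and variance one.

(iii) $\Sigma$ belongs to $\mathcal S=\{\Sigma=\Sigma^T:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$.

Condition (i) describes standardized time-varying covariates. Condition (ii) leaves the error distribution unspecified, and condition (iii) imposes no pattern on the correlation. Constants $C,c>0$ depend only on $(p,K,\kappa)$, and $C_\varepsilon,c_\varepsilon$ may also depend on $\varepsilon\in(0,1)$. None of them depends on $m$ or $n$. The risk of an estimator $T$ is
$$
R(T,\Sigma)=\sup \mathrm E\|T-\beta\|^2 ,
$$
where the supremum is over $\|\beta\|\le1$ and the error laws in (ii) with covariance $\Sigma$.

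Let $W$ be the inverse of a working covariance matrix. The GEE is
$$
\sum_i X_i^TW(Y_i-X_i\beta)=0 .
$$
To first order, its solution has mean squared error $p\,v(W,\Sigma)/m$, where $v(W,\Sigma)=\operatorname{tr}(W\Sigma W)/(\operatorname{tr}W)^2$. It is convenient to use, for any square matrix $W$, the quantity
$$
G(W,\Sigma)=2\operatorname{tr}W-\operatorname{tr}(W\Sigma W^T)=\operatorname{tr}\Sigma^{-1}-\|(W-\Sigma^{-1})\Sigma^{1/2}\|^2. \tag{1}
$$
For symmetric $W$ we have $1/v(W,\Sigma)=\max_tG(tW,\Sigma)$. Thus $G$ measures the information per subject extracted by $W$. The efficient risk is $p/(m\operatorname{tr}\Sigma^{-1})$, and the risk under working independence is $p\operatorname{tr}\Sigma/(mn^2)$.

A *list* is a finite set $\mathcal W\subset\mathcal S$ that contains $\kappa^{-1}I$. Put $G_{\mathcal W}(\Sigma)=\max_{W\in\mathcal W}G(W,\Sigma)$. Then
$$
n/\kappa\le G_{\mathcal W}(\Sigma)\le\kappa n\qquad(\Sigma\in\mathcal S). \tag{2}
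$$

A *$(k,B)$-estimator* reads the subjects in the order $1,\dots,m$, and does so $k$ times. It keeps a state in $\{0,1\}^B$. Each new state is an arbitrary measurable function of the old state, the current record $(X_i,Y_i)$, the position in the run and a random seed. The output is a function of the final state and the seed. No limit is placed on computing time.

When run in finite precision, uniform and response-dependent subsampling, sketching, stochastic gradient methods and Fisher scoring all belong to this class.

## 3 The optimality of subsampling

We first bound the risk of every $(k,B)$-estimator and then attain the bound with a subsample-based estimator.

### 3.1 A lower bound for all memory-limited estimators

**Theorem 3.1.** *Assume (i)–(iii), put $L=kB+n$, and suppose that $mn\ge C\varepsilon^{-6}L$. For every $(k,B)$-estimator $T$ there is a list $\mathcal W$ with $\log|\mathcal W|\le C\varepsilon^{-7}L$ such that*
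$$
R(T,\Sigma)\ \ge\ (1-\varepsilon)\frac{p}{m\,G_{\mathcal W}(\Sigma)}\qquad\text{for every }\Sigma\in\mathcal S .
$$
*The bound already holds for normal errors.*

Theorem 3.1 says that an arbitrary algorithm does no better than a GEE whose working matrix can be described in $O(kB+n)$ bits. The size of the list does not depend on $m$. The condition on $m$ only requires $L$ to be a small fraction of the number of measurements.

The proof cuts the data into blocks of $O(L/n)$ subjects. Compression destroys the information in a block outside a subspace of small dimension. An entropy inequality shows that this subspace cannot be aimed at the efficient score more accurately than the block's own errors allow. Finally, the linear parts of any fixed function of one block form a set of small metric entropy, and this set yields the list.

### 3.2 The subsample-based estimator

Since the subjects are identically distributed, the first $r$ of them form a uniform subsample.

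---

**Algorithm 1.** One-pass GEE with a pilot subsample. The inputs are a list $\mathcal W$, a size $r$ and an accuracy $\delta$.

**Step 1.** Store the first $r$ records with every entry rounded to a multiple of $\delta$, and call them $(\tilde X_i,\tilde Y_i)$. If their sum of squares exceeds $C_0rn$, where $C_0$ is a large constant, set $\hat W=\kappa^{-1}I$ and skip Step 2.

**Step 2.** Let $(\hat W,\hat b)$ maximize
$$
\hat G(W,b)=2\operatorname{tr}W-\frac1r\sum_{i\le r}\|W(\tilde Y_i-\tilde X_ib)\|^2
$$
over $W\in\mathcal W$ and over $b$ in a $\delta$-net of the unit ball with at most $(3/\delta)^p$ points.

**Step 3.** On the remaining subjects, accumulate $M=\sum X_i^T\hat WX_i$ and $U=\sum X_i^T\hat WY_i$. Round the entries of each summand to multiples of $(mn)^{-2}$. Return the projection $\tilde\beta$ of $M^{-1}U$ onto the unit ball. Return $0$ if $M$ is singular or if an entry ever exceeds $(mn)^5$ in absolute value.

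---

Step 2 selects the working matrix through an estimate of the sandwich variance, an idea also used by Young and Shah (2024).

**Theorem 3.2.** *Assume (i)–(iii), let $\mathcal W$ be a list, and put $H=n+\log|\mathcal W|$. If $mn\ge C_\varepsilon H$, there are $\delta$ and $r\le C_\varepsilon H/n$ for which Algorithm 1 uses at most $C_\varepsilon(H+\log m)$ bits and*
$$
R(\tilde\beta,\Sigma)\ \le\ (1+\varepsilon)\frac{p}{m\,G_{\mathcal W}(\Sigma)}\qquad\text{for every }\Sigma\in\mathcal S .
$$

The two bounds combine into our main result.

**Theorem 3.3.** *Assume (i)–(iii) and $mn\ge C_\varepsilon(kB+n)$. For every $(k,B)$-estimator $T$ there is an instance $\tilde\beta$ of Algorithm 1 that makes one pass, stores a subsample of at most $C_\varepsilon(1+kB/n)$ subjects, uses at most $C_\varepsilon(kB+n+\log m)$ bits, and satisfies*
$$
R(\tilde\beta,\Sigma)\le(1+\varepsilon)R(T,\Sigma)\qquad\text{for every }\Sigma\in\mathcal S .
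$$

Thus $B$ bits, however they are chosen and updated, are worth no more than $O(1+B/n)$ randomly chosen subjects. Extra passes act only as a multiplier of the memory.

**Remark 1.** The list depends on $T$ but not on the data or on $\Sigma$. It is part of the program, like the update rules of $T$, and is not counted as memory. Theorem 3.3 makes no claim about running time.

**Remark 2.** Arbitrary subject effects $a_i1_n$ may be added to $Y_i$ when $n\ge C_\varepsilon$. This covers an intercept, baseline covariates treated as nuisance terms, and an exchangeable component of any size. The lower bound applies with $a_i=0$. For the upper bound, center each record over its visits. In the proof, this alters the weight matrices by terms of rank at most two and bounded spectral norm, and so changes each trace by $O(1)$.

## 4 The cost of a correlation structure

A correlation structure is any subset $\mathcal C\subset\mathcal S$. Call $T$ *$\varepsilon$-efficient on $\mathcal C$* if
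$$
R(T,\Sigma)\le(1+\varepsilon)\frac{p}{m\operatorname{tr}\Sigma^{-1}}\qquad\text{for all }\Sigma\in\mathcal C .
$$
Let $H_{\mathcal C}(\delta)$ be the logarithm of the least number of Frobenius balls of radius $\delta\sqrt n$, with centers in $\mathcal S$, that cover $\{\Sigma^{-1}:\Sigma\in\mathcal C\}$.

**Theorem 4.1.** *Assume (i)–(iii).*

*(a) If a $(k,B)$-estimator is $\varepsilon$-efficient on $\mathcal C$, then*
$$
kB+n\ge c_\varepsilon\min\{mn,\ H_{\mathcal C}(2\kappa\sqrt\varepsilon)\}.
$$

*(b) Put $H=n+H_{\mathcal C}(\sqrt\varepsilon/(2\kappa))$. If $mn\ge C_\varepsilon H$, then Algorithm 1 with a suitable list is $\varepsilon$-efficient on $\mathcal C$, using at most $C_\varepsilon H/n$ stored subjects and $C_\varepsilon(H+\log m)$ bits.*

Apart from the constants and the additive term $n+\log m$, the memory needed for efficiency is therefore the metric entropy of the structure. For unstructured correlation we obtain a stronger conclusion.

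**Theorem 4.2.** *Assume (i)–(iii).*

*(a) Let $m\ge n$ and $kB+n\le c_\varepsilon n^2$. Fix $\Lambda\in\mathcal S$ and let $\Sigma=O\Lambda O^T$, where $O$ is a uniformly random rotation. For every $(k,B)$-estimator $T$, with probability at least $1-\exp(-c_\varepsilon n^2)$ over $O$,*
$$
R(T,\Sigma)\ge(1-\varepsilon)\frac{p\operatorname{tr}\Sigma}{mn^2}.
$$

*(b) Let $m\ge C_\varepsilon n^2$ and $1\le k\le n$. There is a $(k,B)$-estimator that is $\varepsilon$-efficient on $\mathcal S$ and has $B\le C_\varepsilon(n^2/k+n\log m)$.*

The bound in (a) is the risk under working independence, which is attained with $O(\log(mn))$ bits. Raising $kB$ from this level to any $o(n^2)$ brings no first-order improvement. The gain forgone can be large: if half the eigenvalues of $\Lambda$ equal $\kappa$ and half equal $\kappa^{-1}$, the ratio to the efficient risk is $(\kappa+\kappa^{-1})^2/4$. Part (b) shows that the threshold $kB\asymp n^2$ is attained for every $k\le n/\log m$.

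**Remark 3.** The count of $O(n^2)$ correlation parameters in Han and Fu (2023) thus reflects a real barrier, whose unit is bits rather than subjects. Since $H_{\mathcal S}(\delta)\le n^2\log(3\kappa/\delta)$ for $\delta\le1$, a pilot subsample of $C_\varepsilon n$ subjects suffices for efficiency.

## 5 Conclusions

We have shown that a uniform pilot subsample followed by one pass of GEE is an optimal use of memory in the linear marginal model. This yields the memory cost of every well-conditioned correlation structure, and a quadratic threshold in the unstructured case.

The risks are matched to a factor $1+\varepsilon$, but the memory is matched only up to constants. The exact trade-off when $kB/n^2$ has a positive finite limit remains open. The lower bounds apply to any class of marginal models that contains the normal linear one. We have not proved the domination theorem for discrete responses or for the coefficients of baseline covariates.

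## Supplemental material

### S1 Cited results

We write $D(\cdot\|\cdot)$, $I(\cdot;\cdot)$ and $h(\cdot)$ for relative entropy, mutual information and differential entropy, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

**(F1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $z$ have independent standardized $K$-sub-Gaussian coordinates, and let $A$ be symmetric. Then
$$
\operatorname{pr}(|z^TAz-\operatorname{tr}A|>u)\le2\exp\{-c\min(u^2/\|A\|^2,\ u/\|A\|_{\rm op})\}.
$$
Consequently, for some $C_1\ge1$, we have $\log\mathrm E\exp\{\lambda(z^TAz-\operatorname{tr}A)\}\le C_1\lambda^2\|A\|^2$ whenever $|\lambda|\,\|A\|_{\rm op}\le1/C_1$.

**(F2) Donsker–Varadhan inequality.** $\mathrm E_Qf\le D(Q\|\mu)+\log\mathrm E_\mu e^f$.

**(F3) De Bruijn's identity and monotonicity of Fisher information** (Stam, 1959). Let $u$ be a finite mixture of nondegenerate normal vectors with density $g$, and put $J=\mathrm E\|\nabla\log g(u)\|^2$. If $\xi\sim N(0,tI)$ is independent of $u$, then $h(u+\xi)-h(u)\le tJ/2$.

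**(F4) Van Trees inequality** (Gill and Levit, 1995). Let $\rho$ be the product cosine-squared density on $[-p^{-1/2},p^{-1/2}]^p$. If $T$ is based on a finite-valued observation with positive, continuously differentiable probabilities and information matrix $\mathcal I(\beta)$, then
$$
\int\mathrm E\|T-\beta\|^2\,d\rho\ \ge\ \frac{p^2}{\int\operatorname{tr}\mathcal I\,d\rho+\pi^2p^2}.
$$

**(F5) Concentration on $SO(n)$** (Meckes, 2019, Theorem 5.17). If $f$ is $\lambda$-Lipschitz in the Frobenius norm, then $\operatorname{pr}\{f(O)\le\mathrm Ef-u\}\le\exp\{-c(n-2)u^2/\lambda^2\}$.

**(F6) Covariance estimation** (Vershynin, 2018, Theorem 4.6.1). Consider at least $C\delta^{-2}(n+u)$ independent copies of a centered $C$-sub-Gaussian vector in $\mathbb R^n$ with covariance at least $cI$, where $\delta\le1$. Their empirical second-moment matrix is within $\delta$ of its mean in spectral norm, with probability at least $1-2e^{-u}$.

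### S2 Proof of Theorem 3.1

Take normal errors. Let $\eta=c\varepsilon\le1/(2\kappa)$ and $\ell=\lceil\eta^{-5}L/n\rceil$. Since $L\ge n$, and by the assumption on $m$,
$$
\eta^{-5}L\le\ell n\le2\eta^{-5}L,\qquad \ell\le\eta m. \tag{S1}
$$
Until the last step, the seed is held fixed.

Split the subjects into consecutive blocks of size $\ell$, the last possibly shorter. Let $\mathcal D_j$ be the data in block $j$, and let $s_j=\sum_{i\in\text{block }j}X_i^T\Sigma^{-1}e_i$ be its score. Let $\tau_j$ record the states on entering and leaving block $j$ in all $k$ passes. It takes at most $2^{2kB}$ values, so its entropy is at most $2L$. The estimator is a function of $\tau=(\tau_j)_j$, whose information matrix for $\beta$ we denote by $\mathcal I(\beta,\Sigma)$.

The first lemma is the standard rectangle property of communication protocols. Its use with Fisher information follows Barnes et al. (2020).

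**Lemma S1.** *Each event $\{\tau_j=t\}$ is the intersection of an event $\{\mathcal D_j\in\mathcal A_j(t)\}$ with an event determined by the other blocks. The set $\mathcal A_j(t)$ does not depend on $(\beta,\Sigma)$. Moreover,*
$$
\operatorname{tr}\mathcal I(\beta,\Sigma)=\sum_j\mathrm E\|\mathrm E(s_j\mid\tau_j)\|^2 .
$$

*Proof.* Let $\mathcal A_j(t_j)$ be the set of block data that carry each entering state in $t_j$ to the corresponding leaving state. Call $(t_j)_j$ consistent if it starts at the initial state and each leaving state equals the next entering state. For a consistent value, induction along the run gives
$$
\{\tau=(t_j)_j\}=\bigcap_j\{\mathcal D_j\in\mathcal A_j(t_j)\}.
$$
Taking the union over the components other than $t_j$ proves the first claim.

It also follows that the blocks are independent given $\tau$, and that the conditional law of $\mathcal D_j$ depends only on $\tau_j$. The data laws for different $\beta$ are equivalent. Differentiating under the normal integral shows that $\tau$ has score $\sum_j\mathrm E(s_j\mid\tau)=\sum_j\mathrm E(s_j\mid\tau_j)$. For $j\ne l$, conditional independence gives
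$$
\mathrm E\{\mathrm E(s_j\mid\tau)^T\mathrm E(s_l\mid\tau)\}=\mathrm E(s_j^Ts_l)=0. \qquad\square
$$

The second lemma says that a small amount of information reduces the variance in only a few directions. Related facts underlie the gap-Hamming lower bounds of Chakrabarti and Regev (2012) and Vidick (2012).

**Lemma S2.** *Let $\mu$ be the law of a vector $x$ with independent standardized $K$-sub-Gaussian coordinates, and let $\Delta=D(Q\|\mu)<\infty$. Then $\operatorname{Cov}_Q(x)$ has at most $C\Delta/\eta^2$ eigenvalues below $1-\eta$.*

*Proof.* Let $P$ project onto the corresponding eigenvectors. Put $d=\operatorname{rank}P$ and $a=\mathrm E_Qx$. Applying (F2) to $f=a^Tx/K^2$ gives $\|a\|^2\le2K^2\Delta$. Applying (F1) and (F2) to $f=\lambda(d-\|Px\|^2)$ with $\lambda=\eta/(2C_1)$ gives
$$
d-\mathrm E_Q\|Px\|^2\le2C_1\Delta/\eta+\eta d/2 .
$$
Therefore
$$
\eta d\le d-\operatorname{tr}\{P\operatorname{Cov}_Q(x)\}=d-\mathrm E_Q\|Px\|^2+\|Pa\|^2\le\frac{2C_1\Delta}{\eta}+\frac{\eta d}2+2K^2\Delta. \qquad\square
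$$

Now draw $\Sigma$ from a finitely supported prior $\Pi$ on $\mathcal S$, and put $\Sigma_0=\Sigma-\eta I\succeq(2\kappa)^{-1}I$. Given $\Sigma$, let $\mathbf e_0$ be an $\ell\times n$ matrix with independent $N(0,\Sigma_0)$ rows. The Fisher information of its marginal law is
$$
J(\Pi)=\mathrm E\|\mathrm E(\mathbf e_0\Sigma_0^{-1}\mid\mathbf e_0)\|^2 .
$$
This quantity depends neither on $\beta$ nor on the algorithm. The next lemma is the main step.

**Lemma S3.** *For every $\beta$, every full block $j$ and every coordinate $s$ of $s_j$,*
$$
\mathrm E\{\mathrm E(s\mid\tau_j,\Sigma)\}^2\le J(\Pi)+C\eta\ell n .
$$

*Proof.* Let $\mathbf e$ and $\mathbf x$ be the $\ell\times n$ matrices of errors and of the relevant covariate in the block. Then $s=\langle\mathbf x,V\rangle$ with $V=\mathbf e\Sigma^{-1}$, and $\mathrm Es^2=\mathrm E\|V\|^2\le\kappa\ell n$.

We first locate the information that survives compression. By Lemma S1, given $(\tau_j,\mathbf e,\Sigma)$, the covariates of the block have their original law conditioned on $\mathcal D_j\in\mathcal A_j(\tau_j)$. For fixed $\beta$ and $\mathbf e$, this constraint does not involve $\Sigma$. Hence the conditional law $Q$ of $\mathbf x$ is a function of $(\tau_j,\mathbf e)$ alone. If $\mu$ is the unconditional law of $\mathbf x$, then
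$$
\mathrm E\,D(Q\|\mu)=I(\mathbf x;\tau_j\mid\mathbf e)\le2L .
$$

Let $\Gamma$ be the covariance operator of $Q$ on $\mathbb R^{\ell\times n}$. Let $P$ project onto its eigenspaces with eigenvalue below $1-\eta$, and put $d=\operatorname{rank}P$. Lemma S2 gives $\mathrm Ed\le CL/\eta^2$. Since $\Gamma\succeq(1-\eta)(I-P)$, Jensen's inequality yields
$$
\begin{aligned}
\mathrm E\{\mathrm E(s\mid\tau_j,\Sigma)\}^2
&\le\mathrm E\{\mathrm E(s\mid\tau_j,\mathbf e,\Sigma)\}^2
=\mathrm E\|V\|^2-\mathrm E\langle V,\Gamma V\rangle\\
&\le\eta\kappa\ell n+(1-\eta)\mathrm E\|PV\|^2 .
\end{aligned}\tag{S2}
$$

It remains to bound $\mathrm E\|PV\|^2$. Realize $\mathbf e=\mathbf e_0+\xi$, where $\xi$ has independent $N(0,\eta)$ entries and is independent of $\mathbf e_0$, $\Sigma$, the covariates and the other blocks. Given $(\mathbf e,\Sigma)$, the variable $\xi$ is independent of $\tau_j$. Normal regression therefore gives $\mathrm E(\xi\mid\mathbf e,\Sigma,\tau_j)=\eta V$, and so
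$$
\mathrm E\|P\xi\|^2\ge\eta^2\mathrm E\|PV\|^2. \tag{S3}
$$

Conditionally on $(\mathbf e,\tau_j)$, the projection $P$ is fixed. Apply (F2) to the conditional law of $\xi$, with reference measure $N(0,\eta I)$ and $f=(1-\eta)\|P\xi\|^2/(2\eta)$. Under the reference measure, $\log\mathrm Ee^f=(d/2)\log(1/\eta)$. Averaging gives
$$
\frac{1-\eta}{2\eta}\mathrm E\|P\xi\|^2\le I(\xi;\mathbf e,\tau_j)+\frac{\mathrm Ed}{2}\log\frac1\eta. \tag{S4}
$$
By the chain rule, the independence of $\xi$ and $\mathbf e_0$, and (F3),
$$
I(\xi;\mathbf e,\tau_j)\le I(\xi;\mathbf e)+2L=h(\mathbf e)-h(\mathbf e_0)+2L\le\frac\eta2J(\Pi)+2L. \tag{S5}
$$
Inequalities (S3)–(S5) imply $(1-\eta)\mathrm E\|PV\|^2\le J(\Pi)+CL/\eta^4$. By (S1), the last term is at most $C\eta\ell n$. Substituting in (S2) finishes the proof. $\square$

The fourth lemma converts $J(\Pi)$ into a list of working matrices. Its averaging step is Maurey's empirical method (Pisier, 1981).

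**Lemma S4.** *There is a list $\mathcal W_\Pi$ with $\log|\mathcal W_\Pi|\le C\ell n/\eta^2$ such that*
$$
J(\Pi)/\ell\le\mathrm E_\Pi G_{\mathcal W_\Pi}(\Sigma)+C\eta n .
$$

*Proof.* Let $u_1^T,\dots,u_\ell^T$ be the rows of $\mathbf e_0$, and define
$$
f(u_1,\dots,u_\ell)=\mathrm E(\Sigma_0^{-1}u_1\mid\mathbf e_0).
$$
Then $\|f\|\le2\kappa\|u_1\|$. Writing $\mathrm E_\Sigma$ for expectation given $\Sigma$, we have $\mathrm E_\Sigma\|f\|^2\le4\kappa^3n$. By exchangeability of the rows,
$$
J(\Pi)/\ell=\mathrm E\|f\|^2=\mathrm E(2f^T\Sigma_0^{-1}u_1-\|f\|^2).
$$

Let $A_\Sigma=\mathrm E_\Sigma(fu_1^T)\Sigma_0^{-1}$ be the coefficient of the linear regression of $f$ on $u_1$. Then
$$
\mathrm E_\Sigma(f^T\Sigma_0^{-1}u_1)=\operatorname{tr}A_\Sigma,\qquad \mathrm E_\Sigma\|f\|^2\ge\operatorname{tr}(A_\Sigma\Sigma_0A_\Sigma^T).
$$
In particular, $\|A_\Sigma\|^2\le8\kappa^4n$. Since $G(A,\Sigma_0)=G(A,\Sigma)+\eta\|A\|^2$, we obtain
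$$
J(\Pi)/\ell\le\mathrm E_\Pi G(A_\Sigma,\Sigma)+C\eta n. \tag{S6}
$$

We next cover the matrices $A_\Sigma$. Put $\gamma=1/(4\kappa)$ and write $u_1=w+\sqrt\gamma z$, where $w\sim N(0,\Sigma_0-\gamma I)$ and $z\sim N(0,I)$ are independent. Define
$$
\Phi(w,u_2,\dots,u_\ell)=\gamma^{-1/2}\,\mathrm E_z\{f(w+\sqrt\gamma z,u_2,\dots,u_\ell)\,z^T\}.
$$
The function $\Phi$ is the same for every $\Sigma$. Because $\mathrm E_\Sigma(z\mid\mathbf e_0)=\sqrt\gamma\,\Sigma_0^{-1}u_1$, we have $\mathrm E_\Sigma\Phi=A_\Sigma$. Bessel's inequality, applied to the coordinates of $z$, gives
$$
\mathrm E_\Sigma\|\Phi\|^2\le\gamma^{-1}\mathrm E_\Sigma\|f\|^2\le16\kappa^4n .
$$
Let $\bar\Phi$ be the average of $q=\lceil32\kappa^4/\eta^2\rceil$ independent copies of $\Phi$. By Markov's inequality, the event
$$
\mathcal E_\Sigma=\{\|\bar\Phi-A_\Sigma\|\le\eta\sqrt n\}
$$
has probability at least $1/2$ under $\Sigma$.

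The arguments of $\bar\Phi$ are $q\ell$ independent centered normal vectors, each with covariance between $(4\kappa)^{-1}I$ and $\kappa I$. Their joint density is at most $(2\kappa)^{q\ell n}$ times that of the fixed measure $\nu=N(0,\kappa I)^{\otimes q\ell}$. Hence
$$
\nu(\mathcal E_\Sigma)\ge\tfrac12(2\kappa)^{-q\ell n}.
$$
The events $\mathcal E_\Sigma$ and $\mathcal E_{\Sigma'}$ are disjoint when $\|A_\Sigma-A_{\Sigma'}\|>2\eta\sqrt n$. A maximal subfamily of the $A_\Sigma$ with this separation therefore has at most $2(2\kappa)^{q\ell n}$ members. Each $A_\Sigma$ is within $2\eta\sqrt n$ of some member $A$. The bound $\|A\|^2,\|A_\Sigma\|^2\le8\kappa^4n$ then gives $G(A_\Sigma,\Sigma)\le G(A,\Sigma)+C\eta n$.

Finally, we move each member $A$ into $\mathcal S$. Let $a_l$ be its singular values and $v_l$ its right singular vectors. For every $\Sigma\in\mathcal S$,
$$
G(A,\Sigma)\le\sum_l(2a_l-a_l^2\,v_l^T\Sigma v_l).
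$$
Each summand is concave in $a_l$ and is maximized at a point of $[\kappa^{-1},\kappa]$. Let $a_l'$ be the point of this interval nearest to $a_l$. Then $W=\sum_la_l'v_lv_l^T$ lies in $\mathcal S$, and $G(W,\Sigma)\ge G(A,\Sigma)$ for all $\Sigma\in\mathcal S$. These matrices, together with $\kappa^{-1}I$, form the required list. $\square$

**Completion of the proof.** Let $a(\Sigma)$ be the average of $\operatorname{tr}\mathcal I(\beta,\Sigma)/(mp)$ over the seed and over $\beta\sim\rho$, with $\rho$ as in (F4). Then $0\le a(\Sigma)\le\kappa n$.

There are at most $m/\ell$ full blocks. A short block contributes at most $p\kappa\ell n\le p\kappa\eta mn$ to $\operatorname{tr}\mathcal I$. Lemmas S1, S3 and S4 therefore give, for every finitely supported $\Pi$,
$$
\mathrm E_\Pi a(\Sigma)\le\mathrm E_\Pi G_{\mathcal W_\Pi}(\Sigma)+C_2\eta n .
$$
Say that a list $\mathcal W$ *serves* $\Sigma$ if $G_{\mathcal W}(\Sigma)-a(\Sigma)+(C_2+1)\eta n\ge0$. For $\mathcal W_\Pi$, the left side has $\Pi$-mean at least $\eta n$ and never exceeds $Cn$. Hence $\mathcal W_\Pi$ serves a set of $\Pi$-probability at least $c\eta$.

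Partition $\mathcal S$ into at most $(3\kappa/\eta)^{n^2}$ cells of spectral-norm diameter at most $2\eta$. In each cell, choose a representative at which $a$ is within $\eta n$ of its supremum over the cell. Apply the preceding paragraph repeatedly, taking $\Pi$ uniform on the representatives not yet served. Each round serves a fraction $c\eta$ of them, so all are served after at most $Cn^2/\eta^2$ rounds. The union $\mathcal W$ of the resulting lists satisfies
$$
\log|\mathcal W|\le C\ell n/\eta^2+\log(Cn^2/\eta^2)\le C\eta^{-7}L .
$$
For $W\in\mathcal S$ we have $|G(W,\Sigma)-G(W,\Sigma')|\le\kappa^2n\|\Sigma-\Sigma'\|_{\rm op}$. Comparing any $\Sigma\in\mathcal S$ with its representative gives
$$
a(\Sigma)\le G_{\mathcal W}(\Sigma)+C\eta n .
$$

Apply (F4) for each seed, and average over the seed by Jensen's inequality. Using (2) and $mn\ge\eta^{-1}$, we conclude that
$$
R(T,\Sigma)\ge\frac{p}{m\,a(\Sigma)+\pi^2p}\ge\frac{p}{(1+C\eta)\,m\,G_{\mathcal W}(\Sigma)} .
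$$
This proves the theorem when the constant in $\eta=c\varepsilon$ is small enough. $\square$

### S3 Proofs of Theorems 3.2 and 3.3

**Lemma S5.** *Let $W$ be a fixed symmetric matrix with $\|W\|^2\le4\kappa^2n$ and $\operatorname{tr}W\ge n/(2\kappa)$. Let $\delta\le c$ and $mn\ge\delta^{-9}$. Run Step 3 with $W$ on $m'$ subjects, where $(1-\delta)m\le m'\le m$. Then $c/n\le v(W,\Sigma)\le C/n$ and*
$$
\mathrm E\|\tilde\beta-\beta\|^2\le(1+C\delta)\,p\,v(W,\Sigma)/m .
$$
*The same holds if $W$ is split into at most $n$ pieces, each of norm at most $C\sqrt n$, whose contributions are added separately.*

*Proof.* The bounds on $v$ follow from (1) and the hypotheses on $W$. First ignore rounding. For a unit vector $u$, the quantity $u^TMu$ is a quadratic form in the independent variables $x_{ij}^Tu$, with matrix $I_{m'}\otimes W$. By (F1) and polarization,
$$
\|M-m'(\operatorname{tr}W)I_p\|_{\rm op}\le\delta m'\operatorname{tr}W
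$$
outside an event of probability at most $C\exp(-c\delta^2\sqrt{mn})\le C\delta/(mn)$. Also,
$$
\mathrm E\|U-M\beta\|^2=\mathrm E\Big\|\sum_iX_i^TWe_i\Big\|^2=m'p\operatorname{tr}(W\Sigma W),
$$
which is of order $mn$.

Rounding changes each entry of $M$ and $U$ by at most one. This is a relative perturbation of $M$, and of the root mean square of $U-M\beta$, of size $O(\delta)$. The absolute values of all the summands have expected sum at most $C(mn)^3$. Overflow therefore has probability at most $C(mn)^{-2}$.

Outside the two exceptional events, use $M^{-1}U-\beta=M^{-1}(U-M\beta)$ and the fact that projection does not increase the error. On the exceptional events the loss is at most $4$, which contributes at most $C\delta/(mn)$ to the risk. $\square$

**Proof of Theorem 3.2.** Take $\delta=c\varepsilon$ and $r=\lceil C\delta^{-3}H/n\rceil$. The assumption on $m$ ensures that $r\le\delta m$ and $mn\ge\delta^{-9}$.

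The stored subsample is a point of $(\delta\mathbb Z)^{rn(p+1)}$ of norm at most $\sqrt{C_0rn}$. By comparing volumes, there are at most $(C/\delta)^{rn(p+1)}$ such points. The index of $\hat W$ takes $O(H)$ bits, and $(M,U)$ takes $O(\log(mn))$ bits. This gives the memory bound.

Fix $(W,b)$. The vector $W(Y_i-X_ib)=W\{Fz_i+X_i(\beta-b)\}$ is a linear image, with bounded spectral norm, of $2n$ independent standardized $K$-sub-Gaussian variables. Without rounding, $\hat G(W,b)$ has mean
$$
G(W,\Sigma)-\|\beta-b\|^2\|W\|^2 .
$$
By (F1), it deviates from this mean by more than $\delta n$ with probability at most $2\exp(-c\delta^2rn)$. By the choice of $r$, a union bound over all pairs $(W,b)$ gives failure probability at most $\delta$.

Again by (F1), the unrounded subsample has sum of squares at most $Crn$, except with probability $\delta$. On this event Step 2 is not skipped, provided $C_0$ is large. Rounding then moves each stacked residual vector by at most $C\delta\sqrt{rn}$, and so changes each $\hat G(W,b)$ by at most $C\delta n$.

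Compare $(\hat W,\hat b)$ with the best $W$ in the list and the net point nearest to $\beta$. With probability at least $1-2\delta$,
$$
G(\hat W,\Sigma)\ge G_{\mathcal W}(\Sigma)-C\delta n\ge(1-C\delta)G_{\mathcal W}(\Sigma).
$$
On this event, $v(\hat W,\Sigma)\le(1+C\delta)/G_{\mathcal W}(\Sigma)$. On its complement, $v(\hat W,\Sigma)\le C/n\le C/G_{\mathcal W}(\Sigma)$. The remaining subjects are independent of $\hat W$, so Lemma S5 gives
$$
R(\tilde\beta,\Sigma)\le(1+C\delta)\frac{p}{mG_{\mathcal W}(\Sigma)}. \qquad\square
$$

**Proof of Theorem 3.3.** Apply Theorem 3.1 with $\varepsilon/4$, and apply Theorem 3.2 with $\varepsilon/4$ to the resulting list. We have $H\le C_\varepsilon(kB+n)$ and $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. $\square$

### S4 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** (a) If the condition on $mn$ in Theorem 3.1 fails, the claim holds. Otherwise, the list in that theorem satisfies $G_{\mathcal W}(\Sigma)\ge(1-2\varepsilon)\operatorname{tr}\Sigma^{-1}$ on $\mathcal C$. By (1), for each $\Sigma\in\mathcal C$ some $W\in\mathcal W$ has $\|W-\Sigma^{-1}\|^2\le2\varepsilon\kappa^2n$. Hence $H_{\mathcal C}(2\kappa\sqrt\varepsilon)\le\log|\mathcal W|\le C_\varepsilon(kB+n)$.

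(b) Let the list consist of $\kappa^{-1}I$ and the centers of a smallest cover. By (1), on $\mathcal C$ we have
$$
G_{\mathcal W}(\Sigma)\ge\operatorname{tr}\Sigma^{-1}-\frac{\varepsilon n}{4\kappa}\ge(1-\varepsilon/4)\operatorname{tr}\Sigma^{-1}.
$$
Now apply Theorem 3.2 with $\varepsilon/2$. $\square$

**Proof of Theorem 4.2(a).** For small $c_\varepsilon$, Theorem 3.1 applies with $\varepsilon/2$. Let $\mathcal W$ be its list, and put $\bar\sigma=\operatorname{tr}\Lambda/n$.

For $W\in\mathcal S$, the function $O\mapsto\operatorname{tr}(W^2O\Lambda O^T)$ has mean $\bar\sigma\|W\|^2$ and Lipschitz constant at most $2\kappa^3\sqrt n$. By (F5), it falls below its mean by more than $\varepsilon n/(2\kappa)$ with probability at most $\exp(-c\varepsilon^2n^2)$. Since $\log|\mathcal W|\le C_\varepsilon c_\varepsilon n^2$, we may take a union bound when $c_\varepsilon$ is small. With the stated probability,
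$$
G_{\mathcal W}(\Sigma)\le\max_W\{2\operatorname{tr}W-\bar\sigma\|W\|^2\}+\frac{\varepsilon n}{2\kappa}\le(1+\varepsilon/2)\frac n{\bar\sigma}.
$$
The claim follows because $n/\bar\sigma=n^2/\operatorname{tr}\Sigma$. $\square$

**Proof of Theorem 4.2(b).** Let $\delta=c\varepsilon$. In each pass, reserve the first $\lfloor\delta m\rfloor$ subjects for learning, and divide them into batches of size $N=\lceil C\delta^{-2}(n+\log m)\rceil$. Working vectors are accumulated with the precision and range used in Step 3. The output is $0$ if any stored quantity leaves its range.

The first batch gives $\hat\beta_0=(Nn)^{-1}\sum X_i^TY_i$. By (F1) and polarization, $\|\hat\beta_0-\beta\|\le\delta$ except with probability $C(mn)^{-4}$. Given $\hat\beta_0$, the later residuals $Y_i-X_i\hat\beta_0$ have covariance $\Sigma+\|\hat\beta_0-\beta\|^2I$. By (F6), the residual second-moment matrix $S$ of any later batch satisfies $\|S-\Sigma\|_{\rm op}\le2\delta$, except with probability $C(mn)^{-4}$.

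Assign at most $\lceil n/k\rceil$ of the coordinates $1,\dots,n$ to each pass, and treat them one at a time. For coordinate $l$, with unit vector $\iota_l$, start at $w=0$ and iterate
$$
w\leftarrow w+\kappa^{-1}(\iota_l-Sw)
$$
on $\lceil2\kappa^2\log(\kappa/\delta)\rceil$ successive batches. The product $Sw$ is accumulated one subject at a time, so the iteration needs $O(n\log m)$ bits. There are enough batches because $m\ge C_\varepsilon n^2$.

Each iteration multiplies the error $w-\Sigma^{-1}\iota_l$ by $I-S/\kappa$, whose spectral norm is at most $1-1/(2\kappa^2)$. It then adds $\kappa^{-1}(\Sigma-S)\Sigma^{-1}\iota_l$ and a rounding error, which together have norm at most $3\delta$. The final error is therefore at most $C\delta$. Round the result to the grid $(\delta/\sqrt n)\mathbb Z^n$ and store it as $w_l$. Its norm is at most $2\kappa$, so it takes $C_\varepsilon n$ bits.

On the remaining subjects of the pass, add to $M$ and $U$ the contributions of $\sum_l(w_l\iota_l^T+\iota_lw_l^T)/2$, summed over the current coordinates. Then discard these $w_l$. The memory used is at most $C_\varepsilon(n^2/k+n\log m)$ bits.

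After $k$ passes, Step 3 has been carried out with a symmetric matrix $W$ that depends only on the learning subjects. By a union bound over the batches, and Markov's inequality for overflow, $\|W-\Sigma^{-1}\|\le C\delta\sqrt n$ outside an event of probability at most $\delta/(mn)$. When this inequality holds, (1) gives $v(W,\Sigma)\le(1+C\delta)/\operatorname{tr}\Sigma^{-1}$, and Lemma S5 applies. The exceptional event adds at most $4\delta/(mn)$ to the risk. Hence the estimator is $\varepsilon$-efficient on $\mathcal S$. $\square$

## References

Ai, M., Yu, J., Zhang, H. and Wang, H. (2021). Optimal subsampling algorithms for big data regressions. *Statistica Sinica* 31, 749–772.

arXiv:2508.20803 (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21. arXiv:1902.02890.

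Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* 41, 1299–1317.

Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *Conference on Learning Theory*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Han, H. and Fu, L. (2023). Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812.

Li, C., Zhang, J. and Yuan, X. (2026). Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363.

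Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Luo, L., Zhou, L. and Song, P. X.-K. (2023). Real-time regression analysis of streaming clustered data with possible abnormal data batches. *Journal of the American Statistical Association* 118, 2029–2044.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

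Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *Conference on Learning Theory*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago Journal of Theoretical Computer Science*, article 1.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Wang, Z., Wang, H. and Ravishanker, N. (2023). Subsampling in longitudinal models. *Methodology and Computing in Applied Probability* 25, article 35.

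Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society, Series B* 86, 1286–1311.
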